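\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square,comma,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\caN}{\mathcal{N}}
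\newcommand{\caP}{\mathcal{P}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}

\title{The embedding index determines how poorly\\ kernel interpolation must generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhang and Lin proved that kernel interpolation has generalization error $\Omega(n^{-\ep})$ if the kernel is H\"older continuous, its eigenvalues decay like $i^{-\beta}$, and its embedding index $\alpha_0$ equals $1/\beta$. We prove a non-asymptotic lower bound, with absolute constants, that needs none of these conditions. For an arbitrary embedding index it gives the exponent $1/(\alpha_0\beta)-1$, and we construct kernels showing that this exponent is optimal. In terms of a finer quantity, the embedding profile, the bound is optimal up to a constant factor. A linear profile forces a constant error with probability $1-4e^{-cn}$, while a slightly superlinear profile already allows consistency. We also find the exact threshold above which the error must diverge in Sobolev norms. As an application, overfitted wide neural networks on the sphere have constant error for every input density.
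\end{abstract}

\section{Introduction}

A wide neural network can be trained until it fits noisy labels exactly, and in the lazy regime the result is close to a kernel interpolant \citep{jacot}. The search for an explanation of `benign overfitting' thus leads to a question about kernel methods. Given i.i.d.\ samples $(x_1,y_1),\dots,(x_n,y_n)$ with regression function $f^*$, and a reproducing kernel Hilbert space (RKHS) $\caH$, how close to $f^*$ can
\begin{align}
\label{eq:inter}
\hat f=\argmin_{f\in\caH}\big\{\norm{f}_{\caH}: f(x_i)=y_i,\ i=1,\dots,n\big\}
\end{align}
possibly be?

The error can be small when the dimension grows with $n$ \citep{liang}. For independent sub-Gaussian features, the order of the variance is determined by the spectrum \citep{bartlett,cheng}. In fixed dimension the eigenfunctions of a kernel are typically far from independent, and constant lower bounds have been obtained for particular families, mainly Sobolev and translation invariant kernels \citep{rakhlin,buchholz,beaglehole,haas,karhadkar}.

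For general kernels, the basic result is due to \citet[Theorem 3.1]{lzl}. If the kernel is H\"older continuous, its eigenvalues satisfy $\lambda_i\asymp i^{-\beta}$, and its embedding index $\alpha_0$ has the smallest possible value $1/\beta$, then for each $\ep>0$ the noise-averaged error is $\Omega(n^{-\ep})$ with probability tending to one. \citet{yang} removed the H\"older condition, allowed $\alpha_0>1/\beta$, and measured the error in the Sobolev norm of order $\gamma$, where $\gamma=0$ is the $L^2$ norm. His bound is
\begin{align}
\label{eq:yang}
\Omega\Big(n^{\frac{\gamma+1/\beta}{3\alpha_0-2/\beta}-1-\ep}\Big),
\end{align}
which diverges for $\gamma>3(\alpha_0-1/\beta)$. The first paper leaves open whether its assumptions imply inconsistency, and the second asks whether the threshold $3(\alpha_0-1/\beta)$ can be lowered.

In this paper we answer both questions by finding the optimal lower bound. Our main theorem states that, with no condition on the eigenvalues or the eigenfunctions, for all $m$ and $n$,
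\begin{align*}
\norm{\hat f-f^*}_{L^2}^2\ \ge\ c\,\sigma^2\,\frac{D_{m,n}^2}{mn}
\qquad\text{with probability at least }1-4e^{-cD_{m,n}}.
\end{align*}
Here $\sigma$ is the noise level, and the explicit integral $D_{m,n}$ counts how many of the first $m$ eigenfunctions are visible from $n$ samples. It follows that $3\alpha_0-2/\beta$ in \eqref{eq:yang} can be replaced by $\alpha_0$, and that the error is bounded below by a constant whenever the eigenfunctions do not concentrate on small sets. We then construct kernels that attain these bounds. The construction shows that the assumptions of \citep{lzl} do not imply inconsistency, and that no rate $n^{-o(1)}$ can replace $n^{-\ep}$ under those assumptions. Together with a second lower bound for $\gamma>1/\beta$, it also shows that the exact threshold for divergence is $\min\{\alpha_0-1/\beta,\,1/\beta\}$.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, $\norm{A}_{\HS}$ for its Hilbert--Schmidt norm, and $\preceq$ for the order of self-adjoint operators. The letters $c,C$ denote positive constants that do not depend on $m$ or $n$ and may change from line to line. The notation $a\asymp b$ means $ca\le b\le Ca$.

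\section{Preliminaries}

\subsection{Reproducing kernel Hilbert space}

Let $\caX$ be a measurable space and let $\rho$ be a distribution on $\caX\times\R$ with $\E y^2<\infty$. Denote its marginal on $\caX$ by $\mu$, and put $f^*(x)=\E(y\mid x)$ and $L^2=L^2(\caX,\mu)$. Let $k$ be a measurable kernel with separable RKHS $\caH$ and $\int k(x,x)\dd\mu(x)<\infty$. The integral operator $T$ of $k$ on $L^2$ is then of trace class. We suppose that it has infinite rank, and denote its positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. By \citet{steinwart}, there are $L^2$-orthonormal eigenfunctions $e_i\in\caH$ such that $\{\lambda_i^{1/2}e_i\}$ is an orthonormal basis of the orthogonal complement of $\{f\in\caH: f=0\ \mu\text{-a.e.}\}$. Since $\caH$ is separable, there is a set of full measure on which
\begin{align}
\label{eq:mercer}
k(x,z)=\sum_{i}\lambda_ie_i(x)e_i(z),\qquad
f(x)=\sum_i\ang{f,e_i}_{L^2}\,e_i(x)\quad\text{for all }f\in\caH .
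\end{align}
The following usual condition is not needed for the main theorem. We use it to turn that theorem into rates.

\begin{assumption}[Eigenvalue decay]
\label{assu:EDR}
For some $\beta>1$ we have $\lambda_i\asymp i^{-\beta}$.
\end{assumption}

\subsection{The embedding index and the embedding profile}

For $\gamma\in(0,1]$, the interpolation space $[\caH]^\gamma$ is the range of $T^{\gamma/2}$, with the Sobolev norm
\begin{align*}
\norm{f}_\gamma^2=\sum_i\lambda_i^{-\gamma}\ang{f,e_i}_{L^2}^2 .
\end{align*}
We set $\norm{f}_\gamma=\infty$ if $f\notin[\caH]^\gamma$, and $\norm{f}_0=\norm{f}_{L^2}$. The embedding $[\caH]^\alpha\hookrightarrow L^\infty$ has norm $M_\alpha$, where $M_\alpha^2=\norm{\sum_i\lambda_i^\alpha e_i^2}_{L^\infty}$ \citep[Theorem 9]{fischer}. The \emph{embedding index} of a bounded kernel is $\alpha_0=\inf\{\alpha:M_\alpha<\infty\}\le1$.

The index cannot detect factors of size $n^{o(1)}$, so we work with the functions
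\begin{align*}
\Theta_m(x)=\sum_{i\le m}e_i(x)^2,\qquad
N_m(x)=\sum_{i}\min\Big\{1,\frac{\lambda_i}{\lambda_m}\Big\}\,e_i(x)^2 .
\end{align*}
The first is the reciprocal of a Christoffel function, and the second is, within a factor of two, the ridge leverage function at level $\lambda_m$; see \citet{pauwels}.

\begin{definition}
An increasing bijection $h$ of $[1,\infty)$ is an \emph{embedding profile} of $k$ if $\norm{N_m}_{L^\infty}\le Ch(m)$ for all $m$.
\end{definition}

Since $\int N_m\dd\mu\ge m$, a profile grows at least linearly. Under Assumption~\ref{assu:EDR}, for $\alpha\le1$,
\begin{align}
\label{eq:profile}
M_\alpha<\infty\quad\Longrightarrow\quad t^{\alpha\beta}\text{ is a profile}\quad\Longrightarrow\quad\alpha_0\le\alpha .
\end{align}
The first implication holds because $\min\{1,u\}\le u^\alpha$. For the second, if $\alpha'>\alpha$ then $\sum_i\lambda_i^{\alpha'}e_i^2\le C\sum_{l\ge0}2^{-\alpha'\beta l}\Theta_{2^{l+1}}$, which is bounded. In particular $\alpha_0\ge1/\beta$.

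To describe the standard examples, let $k$ be bounded and write $k_x=k(x,\cdot)$. For a probability measure $\nu$ on $\caX$, let $C_\nu=\int k_x\otimes k_x\dd\nu(x)$ and
\begin{align}
\label{eq:leverage}
\caN_\nu(x,\lambda)=\ang{k_x,(C_\nu+\lambda)^{-1}k_x}_{\caH}
=\sup_{f\in\caH\setminus\{0\}}\frac{f(x)^2}{\norm{f}_{L^2(\nu)}^2+\lambda\norm{f}_\caH^2}.
\end{align}
By \eqref{eq:mercer}, $\caN_\mu(x,\lambda)=\sum_i\lambda_i(\lambda_i+\lambda)^{-1}e_i(x)^2$ for $\mu$-a.e.\ $x$. We call $k$ \emph{homogeneous} with respect to a probability measure $\mu_0$ if, for some $\beta>1$, $\caN_{\mu_0}(x,\lambda)\asymp\lambda^{-1/\beta}$ uniformly in $x\in\caX$ and $\lambda\in(0,1]$. The three families considered in \citep{lzl} are homogeneous with respect to the uniform distribution $\mu_0$.

\begin{example}[Sobolev spaces]
Let $\caH$ be $H^s(\caX)$ with an equivalent norm, where $\caX\subset\R^d$ is a bounded smooth domain and $s>d/2$. Put $\beta=2s/d$. The upper bound on \eqref{eq:leverage} follows from the Gagliardo--Nirenberg inequality $\sup\abs{f}\le C\norm{f}_{L^2(\mu_0)}^{1-1/\beta}\norm{f}_{H^s}^{1/\beta}$. For the lower bound, take as $f$ a smooth bump of radius $\lambda^{1/(2s)}$ centred at $x$.
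\end{example}

\begin{example}[Invariant kernels]
\label{ex:inv}
Let $k$ be a continuous translation invariant kernel on a torus, or a continuous dot-product kernel on a sphere, whose eigenvalues under $\mu_0$ satisfy Assumption~\ref{assu:EDR}. By symmetry $\caN_{\mu_0}(x,\lambda)$ does not depend on $x$, so it equals its mean $\sum_i\lambda_i/(\lambda_i+\lambda)\asymp\lambda^{-1/\beta}$.
\end{example}

\subsection{Kernel interpolation}

Write $X=(x_1,\dots,x_n)$, $Y=(y_1,\dots,y_n)^\T$ and $K=(k(x_i,x_j))_{i,j\le n}$. With $K^+$ the pseudo-inverse, let
\begin{align*}
\hat f=\sum_{i=1}^n(K^+Y)_i\,k(x_i,\cdot).
\end{align*}
This is the limit of kernel ridge regression as the ridge tends to zero. It solves \eqref{eq:inter} when $K$ is invertible. We assume invertibility only where we say so.

\section{Theoretical Results}

\subsection{Main theorem}

We use one of two conditions on the noise.

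\begin{assumption}[Noise variance]
\label{assu:var}
For some $\sigma>0$, $\var(y\mid x)\ge\sigma^2$ for $\mu$-a.e.\ $x$.
\end{assumption}

\begin{assumption}[Noise spread]
\label{assu:spread}
For some $\sigma,p>0$, $\bbP(\abs{y-y'}\ge\sigma\mid x)\ge p$ for $\mu$-a.e.\ $x$, where $y,y'$ are independent draws from $\rho(\cdot\mid x)$.
\end{assumption}

Assumption~\ref{assu:var} is the one made in \citep{lzl,yang}. Assumption~\ref{assu:spread} holds for every non-degenerate additive noise independent of $x$. By the Paley--Zygmund inequality, it also follows from Assumption~\ref{assu:var} if the conditional kurtosis is bounded. It lets us bound the error itself rather than its average over the noise. Every statement below about $\caE_\gamma$ is made in both of the following senses:
\begin{align*}
\caE_\gamma&=\E\big(\norm{\hat f-f^*}_\gamma^2\mid X\big)&&\text{under Assumption~\ref{assu:var}, with }p=1;\\
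\caE_\gamma&=\norm{\hat f-f^*}_\gamma^2&&\text{under Assumption~\ref{assu:spread}.}
\end{align*}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ with the following property. For any $m,n\ge1$ and $\gamma\in[0,1]$, let
\begin{align*}
D=D_{m,n}=\int_\caX\frac{n\,\Theta_m(x)}{n+N_m(x)}\dd\mu(x).
\end{align*}
Then, with probability at least $1-4e^{-cpD}$,
\begin{align*}
\caE_\gamma\ \ge\ c\,p\,\sigma^2\,\lambda_{\lceil D/200\rceil}^{-\gamma}\,\frac{D^2}{mn}.
\end{align*}
\end{theorem}

Note that $0<D_{m,n}\le\min\{m,n\}$. Different choices of $m$ give the next two results. Their constants may depend on $k$, $\mu$, $h$, $\gamma$ and $p$, but not on $n$, $\sigma$ or $f^*$.

\begin{theorem}[Rates]
\label{thm:rates}
Let Assumption~\ref{assu:EDR} hold, and let $\gamma\in[0,1]$ and $n\ge1$.
\begin{enumerate}[(i)]
\item If $h$ is an embedding profile of $k$, then with probability at least $1-4e^{-ch^{-1}(n)}$,
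\begin{align}
\label{eq:rate}
\caE_\gamma\ge c\sigma^2\,\frac{h^{-1}(n)^{1+\beta\gamma}}{n}.
\end{align}
In particular, if $M_\alpha<\infty$ for some $\alpha\le1$, then $\caE_\gamma\ge c\sigma^2n^{(\gamma+1/\beta)/\alpha-1}$ with probability at least $1-4\exp(-cn^{1/(\alpha\beta)})$.
\item If $\gamma>1/\beta$ and $K$ is almost surely invertible, then $\caE_\gamma\ge c\sigma^2n^{\beta\gamma}$ with probability at least $1-4e^{-cn}$, whatever the embedding index is.
\end{enumerate}
\end{theorem}

Taking $\gamma=0$ and $\alpha$ close to $\alpha_0=1/\beta$ in (i) recovers the theorem of \citep{lzl}. For a constant lower bound, no bound in $L^\infty$ is needed.

\begin{theorem}[Inconsistency]
\label{thm:const}
Suppose that for some $C_0,c_0>0$ and all $m$,
\begin{align}
\label{eq:deloc}
\sum_{i>m}\lambda_i\le C_0\,m\lambda_m,\qquad\int_\caX\Theta_m^{1/2}\dd\mu\ge c_0\,m^{1/2}.
\end{align}
Then, for every $n$, $\caE_0\ge c\sigma^2$ with probability at least $1-4e^{-cn}$. Hence $\liminf_n\caE_0\ge c\sigma^2$ almost surely. Condition \eqref{eq:deloc} holds in each of the following cases:
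\begin{enumerate}[(a)]
\item Assumption~\ref{assu:EDR} holds and $\norm{\Theta_m}_{L^\infty}=O(m)$, for instance because $h(t)=t$ is a profile;
\item Assumption~\ref{assu:EDR} holds and $\inf_i\norm{e_i}_{L^1}>0$;
\item $k$ is homogeneous with respect to some $\mu_0$, and $\mu$ is any distribution that is not singular to $\mu_0$.
\end{enumerate}
\end{theorem}

\subsection{Optimality}

Given $\beta>1$, we call $h:[1,\infty)\to[1,\infty)$ \emph{admissible} if $h(1)=1$, $h(t)/t$ is non-decreasing, and $h(t)/t^a$ is non-increasing for some $a\in[1,\beta)$. For example, $t^{\alpha\beta}$ is admissible for $1/\beta\le\alpha<1$. In this subsection, $\caX\subset\R$ is the middle-third Cantor set, $\mu$ is the Cantor measure, and $\var(y\mid x)\le\bar\sigma^2$.

\begin{theorem}
\label{thm:sharp}
For every $\beta>1$ and every admissible $h$, there is a H\"older continuous, strictly positive definite kernel on $\caX$ with $\lambda_i\asymp i^{-\beta}$ and $\norm{N_m}_{L^\infty}\asymp h(m)$ for which the following hold.
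\begin{enumerate}[(i)]
\item There is a sequence $n_j\to\infty$ such that, for $f^*=0$, every $\gamma\in[0,1/\beta)$ and $n=n_j$ with $j$ large,
\begin{align*}
\E\norm{\hat f-f^*}_\gamma^2\le C\bar\sigma^2\,\frac{h^{-1}(n)^{1+\beta\gamma}}{n}.
\end{align*}
\item If $h(t)/t\to\infty$, then $\E\norm{\hat f-f^*}_{L^2}^2\to0$ as $n\to\infty$, for every continuous $f^*$.
\end{enumerate}
\end{theorem}

Part (i) matches \eqref{eq:rate} up to a constant factor. Part (ii) and Theorem~\ref{thm:const}(a) show that an admissible profile forces inconsistency if and only if $h(t)=O(t)$. Profiles of the form $t^{1+o(1)}$ give the following.

\begin{corollary}
\label{cor:noimprove}
Let $\beta>1$ and $\ep_n\to0$. There is a H\"older continuous, strictly positive definite kernel with $\lambda_i\asymp i^{-\beta}$ and $\alpha_0=1/\beta$ whose interpolant is $L^2$-consistent for every continuous $f^*$, and satisfies $\liminf_n n^{\ep_n}\E\norm{\hat f-f^*}_{L^2}^2=0$ for $f^*=0$.
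\end{corollary}

The rate in Theorem~\ref{thm:rates}(ii) is attained by independent features, the setting of \citep{bartlett}. We record this for completeness. Let $e_i(x)=\pm1$ according as the $i$th ternary digit of $x$ is $0$ or $2$.

\begin{proposition}
\label{prop:signs}
The continuous kernel $k(x,z)=\sum_ii^{-\beta}e_i(x)e_i(z)$ has the profile $h(t)=t$, and $K$ is almost surely invertible. With probability at least $1-Ce^{-cn}$, we have $\norm{\hat f}_\gamma^2\le Cn^{\beta\gamma-1}\norm{Y}^2$ for all $\gamma\in[0,1]$ and all $Y$.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:sharp}(i) holds along a subsequence. This excludes any better lower bound valid for all large $n$, which is the type of bound in \citep{lzl,yang} and here, but the error may be larger at other sample sizes. When $\gamma=1/\beta$ and $\alpha_0>1/\beta$, we do not know whether \eqref{eq:rate} is optimal.
\end{remark}

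\subsection{Discussion}

Consider all kernels with $\lambda_i\asymp i^{-\beta}$, embedding index at most $\alpha_0\in[1/\beta,1]$, and almost surely invertible $K$. Let $\theta$ be the largest exponent such that $\caE_\gamma=\Omega(n^{\theta-\ep})$ with high probability, for every $\ep>0$ and throughout this class. The results above, with \eqref{eq:profile}, give
\begin{align*}
\theta=\begin{cases}
\dfrac{\gamma+1/\beta}{\alpha_0}-1,&0\le\gamma<1/\beta,\\[2mm]
\beta\gamma,&1/\beta<\gamma\le1.
\end{cases}
\end{align*}
For $\alpha_0=1$, apply Theorem~\ref{thm:sharp} to $t^{\alpha\beta}$ and let $\alpha\uparrow1$. Whenever $\alpha_0>1/\beta$, the exponent $\theta$ is strictly larger than the one in \eqref{eq:yang}, and it jumps at $\gamma=1/\beta$. The error diverges for every kernel of the class if $\gamma>\min\{\alpha_0-1/\beta,1/\beta\}$. Below this value there is a kernel whose error tends to zero along a subsequence. This answers the question of \citet{yang}.

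For $\alpha_0=1/\beta$, \citet{lgsl} sharpened the bound of \citep{lzl} to a nearly constant one under essentially the condition of Theorem~\ref{thm:const}(a). We obtain a constant. Corollary~\ref{cor:noimprove} shows that some condition beyond $\alpha_0=1/\beta$ is needed for either improvement.

Among the results for Sobolev kernels, \citet{rakhlin} treat the Laplace kernel in odd dimension and \citet{buchholz} the range $d/2<s<3d/4$. \citet{haas} and \citet{karhadkar} extend the latter to estimators of nearly minimal norm, under the same restriction on smoothness in the Hilbert case. \citet{haas} also treat all $s>d/2$ for dot-product kernels on the sphere, but only in expectation. These works assume an input density bounded above and below. Theorem~\ref{thm:const}(c) holds almost surely, for all $s>d/2$, on domains as well as spheres, and for every input distribution with a non-zero absolutely continuous part. On the other hand, we do not treat data-dependent bandwidths or nonlinear estimators, as some of these works do.

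\subsection{Proof sketch}

Following \citep{lzl}, we compare interpolation with ridge regression, here at the level $\lambda_m$. The arguments in \citep{lzl,yang} then approximate the empirical covariance operator by its mean in operator norm. That step costs a logarithm, and its error terms exceed the main term when $\alpha_0>1/\beta$ unless the ridge is large. We ask for less, namely that about $D$ of the first $m$ directions are learned.

We split the kernel into its first $m$ terms and a tail, as in \citep{bartlett}, and reveal the samples one at a time. The trace of a compressed resolvent counts the directions learned so far. While this count is below $D/4$, each sample raises it by at least $D/(4n)$ on average. Tracking a resolvent under rank-one updates is an idea from \citep{bss,sv}. A comparison of singular values, related to the spectral bound of \citep{haas}, then shows that the map from $Y$ to the first $m$ coefficients of $\hat f$ has squared Hilbert--Schmidt norm at least $cD^2/(mn)$, even after any operator of rank $cD$ is subtracted. This stability gives both the Sobolev bounds and the exponential probability over the noise.

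The kernels of Theorem~\ref{thm:sharp} come from nested partitions. A shrinking region carries the prescribed eigenvalues. Elsewhere, cells are split rarely, one at a time, and into very many pieces, so that the interpolant is mostly a local average plus narrow spikes. \citet{haas} obtained consistency from such spikes with kernels that depend on $n$; here the kernel is fixed. Complete proofs are in the appendix.

\section{Application to neural networks}

Let $\caX=\bbS^{d-1}$ with $d\ge2$. As in \citep[Section 4]{lzl}, consider the network
\begin{align*}
x\mapsto\sqrt{2/w}\,\sum_{r=1}^{w}a_r\max\{b_r^\T x,0\}
\end{align*}
of even width $w$. The parameters of the first $w/2$ neurons are initialized as independent standard Gaussians, and the other neurons are copies with $a_r$ replaced by $-a_r$. Let $\hat f_t^{\mathrm{NN}}$ be the network at time $t$ of gradient flow on the empirical square loss. Its neural tangent kernel is
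\begin{align*}
k(x,z)=\frac2\pi(\pi-\arccos u)\,u+\frac1\pi\sqrt{1-u^2},\qquad u=\ang{x,z}.
\end{align*}
We use two known facts about uniform inputs. First, Assumption~\ref{assu:EDR} holds with $\beta=d/(d-1)$ \citep{bietti}. Second, for fixed $n$,
\begin{align}
\label{eq:lazy}
\limsup_{t\to\infty}\ \sup_x\abs{\hat f_t^{\mathrm{NN}}(x)-\hat f(x)}\longrightarrow0\quad\text{in probability as }w\to\infty;
\end{align}
see \citep[Proposition 4.1]{lzl}, which is derived from \citep{lai}.

\begin{corollary}
Let $\mu$ have an arbitrary density on $\bbS^{d-1}$, and let Assumption~\ref{assu:spread} hold. There is $c>0$ such that, for every $n$ and all $w$ large enough in terms of $n$, with probability at least $1-5e^{-cn}$ over the samples and the initialization,
\begin{align*}
\liminf_{t\to\infty}\norm{\hat f_t^{\mathrm{NN}}-f^*}_{L^2}^2\ge c\sigma^2 .
\end{align*}
\end{corollary}

\begin{proof}
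Convergence in probability survives an absolutely continuous change of measure, so \eqref{eq:lazy} holds under $\mu$. The kernel is homogeneous by Example~\ref{ex:inv}. Now use Theorem~\ref{thm:const}(c) and the triangle inequality.
\end{proof}

The corresponding result in \citep{lzl} is a bound of order $n^{-\ep}$ on the noise-averaged error for uniform inputs.

\appendix

\section{Proofs}

\subsection{More preliminaries}

Fix $m$ and $n$, and write $D=D_{m,n}$ and $\tau=n\lambda_m$. Let $\Psi=(e_j(x_i))_{i\le n,\,j\le m}$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$. By \eqref{eq:mercer}, almost surely $K=\Psi\Lambda\Psi^\T+K_>$, where $K_>\succeq0$ is the kernel matrix of $\sum_{j>m}\lambda_je_j(x)e_j(z)$. We put
\begin{align*}
W=I+K_>/\tau,\qquad S=\frac1n\Psi^\T W^{-1}\Psi,\qquad\Phi=\Lambda\Psi^\T K^+ .
\end{align*}
Since $\ang{k(x,\cdot),e_j}_{L^2}=\lambda_je_j(x)$, we have $\Phi Y=(\ang{\hat f,e_j}_{L^2})_{j\le m}$. For a linear map $B$ from $\R^n$ to a Hilbert space and a real number $r>0$, define
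\begin{align*}
V_r(B)=\inf\big\{\norm{B-R}_{\HS}^2:\rank R\le r\big\}.
\end{align*}

\subsection{The number of learned directions}

\begin{lemma}
\label{lem:learn}
With probability at least $1-e^{-D/16}$, we have $\tr\{S(I+S)^{-1}\}\ge D/16$.
\end{lemma}

\begin{proof}
Define $\phi(x)\in\ell^2$ by $\phi(x)_j=n^{-1/2}\min\{1,\lambda_j/\lambda_m\}^{1/2}e_j(x)$, and let $P$ be the projection onto the first $m$ coordinates. Then
\begin{align*}
\norm{\phi}^2=N_m/n,\qquad\norm{P\phi}^2=\Theta_m/n,\qquad\int\phi\otimes\phi\dd\mu\preceq I/n .
\end{align*}
With $\phi_i=\phi(x_i)$, set
\begin{align*}
Q_t=\Big(I+\sum_{i\le t}\phi_i\otimes\phi_i\Big)^{-1},\qquad F_t=\tr\{P(I-Q_t)P\},\qquad t=0,\dots,n .
\end{align*}
Then $F_0=0$ and $0\preceq Q_t\preceq I$. The Sherman--Morrison formula and $Q_{t-1}^2\preceq Q_{t-1}$ give
\begin{align*}
\Delta_t=F_t-F_{t-1}=\frac{\norm{PQ_{t-1}\phi_t}^2}{1+\ang{\phi_t,Q_{t-1}\phi_t}}\in[0,1].
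\end{align*}
Let $\E_{t-1}$ denote expectation given $x_1,\dots,x_{t-1}$, and write $Q=Q_{t-1}$ and $\omega=(1+\norm{\phi}^2)^{-1}\le1$. The denominator above is at most $1/\omega(x_t)$. By the triangle inequality in $L^2(\omega\dd\mu)$,
\begin{align*}
(\E_{t-1}\Delta_t)^{1/2}
\ge\Big(\int\omega\norm{P\phi}^2\dd\mu\Big)^{1/2}-\Big(\int\norm{P(I-Q)\phi}^2\dd\mu\Big)^{1/2}.
\end{align*}
The first integral equals $D/n$. The second is at most $n^{-1}\tr\{P(I-Q)^2P\}\le F_{t-1}/n$. Hence $\E_{t-1}\Delta_t\ge D/(4n)$ on the event $\{F_{t-1}\le D/4\}$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\E_{t-1}e^{-\Delta_t}\le e^{-D/(8n)}$ on that event.

Let $Z_t=e^{-F_t}\mathbf 1\{F_t\le D/4\}$. Then $Z_t\le Z_{t-1}e^{-\Delta_t}$, so $\E Z_n\le e^{-D/8}$. Markov's inequality yields
\begin{align*}
\bbP(F_n\le D/16)\le e^{D/16}\,\E Z_n\le e^{-D/16}.
\end{align*}

It remains to identify $F_n$. Let $L:\ell^2\to\R^n$ have rows $\phi_1,\dots,\phi_n$. Then $I-Q_n=L^*(I+LL^*)^{-1}L$ and $I+LL^*=W+\Psi\Psi^\T/n$. Since $(W+\Psi\Psi^\T/n)W^{-1}\Psi=\Psi(I+S)$,
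\begin{align*}
F_n=\frac1n\tr\big\{\Psi^\T(W+\Psi\Psi^\T/n)^{-1}\Psi\big\}=\tr\{S(I+S)^{-1}\}.
\end{align*}
\end{proof}

\subsection{The variance term}

\begin{proposition}
\label{prop:var}
With probability at least $1-2e^{-D/200}$, we have $V_{D/100}(\Phi)\ge D^2/(2200\,mn)$.
\end{proposition}

\begin{proof}
Let $M=\Lambda\Psi^\T(K+\tau)^{-1}$. Since $K\succeq\Psi\Lambda\Psi^\T$, we have $\Psi^\T K^+K=\Psi^\T$, and therefore $M=\Phi\,K(K+\tau)^{-1}$. The matrix $K(K+\tau)^{-1}$ is a contraction, so $V_r(\Phi)\ge V_r(M)$ for all $r$.

We first bound the singular values of $M\Psi$. Put $Z=\Lambda S/\lambda_m$. From $K+\tau=\Psi\Lambda\Psi^\T+\tau W$ we get $(K+\tau)W^{-1}\Psi=\tau\Psi(I+Z)$. Multiplying on the left by $M$ gives
\begin{align*}
M\Psi(I+Z)=Z .
\end{align*}
The matrix $Z$ is similar to a positive semi-definite matrix, so $I+Z$ is invertible. Suppose $s_i(S)>0$ and let $b$ lie in the span of the top $i$ eigenvectors of $S$. Then $\norm{Zb}\ge\norm{Sb}\ge s_i(S)\norm{b}$. Thus $u=(I+Z)b$ satisfies
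\begin{align*}
\norm{u}\le\{1+1/s_i(S)\}\norm{Zb}=\{1+1/s_i(S)\}\norm{M\Psi u}.
\end{align*}
These vectors $u$ form a space of dimension $i$, so $s_i(M\Psi)\ge s_i(S)/\{1+s_i(S)\}$. On the event of Lemma~\ref{lem:learn},
\begin{align}
\label{eq:sumsing}
\sum_i\min\{1,s_i(M\Psi)\}\ge D/16 .
\end{align}

The squared row norms $\Theta_m(x_i)$ of $\Psi$ are i.i.d.\ with mean $m$. By Lemma~\ref{lem:trim} with $r=D/200$, with probability at least $1-e^{-D/200}$ we can write $\Psi=\Psi'+\Psi''$, where $\norm{\Psi'}_{\HS}^2\le3mn$ and $\Psi''$ has at most $3D/200$ non-zero rows. If $\rank R\le D/100$, then
\begin{align*}
M\Psi=(M-R)\Psi'+(R\Psi'+M\Psi''),
\end{align*}
and the last bracket has rank at most $D/40$. Lemma~\ref{lem:rank} and \eqref{eq:sumsing} give
\begin{align*}
\norm{M-R}_{\HS}\sqrt{3mn}\ge\frac D{16}-\frac D{40}=\frac{3D}{80}.
\end{align*}
The claim follows because $3/6400>1/2200$.
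\end{proof}

\subsection{Final proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j=\lceil D/200\rceil\le m$, and let $B$ be $\Phi$ with its first $j-1$ rows replaced by zero. Since $\rank(\Phi-B)\le D/200$, on the event of Proposition~\ref{prop:var} we have
\begin{align*}
V_{D/200}(B)\ge V_{D/100}(\Phi)\ge\frac{D^2}{2200\,mn}.
\end{align*}
With the deterministic vector $z=(\mathbf 1\{i\ge j\}\ang{f^*,e_i}_{L^2})_{i\le m}$,
\begin{align*}
\norm{\hat f-f^*}_\gamma^2\ge\lambda_j^{-\gamma}\sum_{i=j}^m\ang{\hat f-f^*,e_i}_{L^2}^2=\lambda_j^{-\gamma}\norm{BY-z}^2 .
\end{align*}
Lemma~\ref{lem:noise} with $r=D/200$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(i) Take $m=\lfloor h^{-1}(n)\rfloor\ge h^{-1}(n)/2$. Then $N_m\le Cn$ almost everywhere, so $D\ge m/(1+C)$ and $\lambda_{\lceil D/200\rceil}^{-\gamma}\ge cm^{\beta\gamma}$. Theorem~\ref{thm:main} gives \eqref{eq:rate}. The special case follows from \eqref{eq:profile}.

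(ii) We may assume $f^*\in[\caH]^\gamma$, since otherwise the error is infinite. Define $B:\R^n\to\ell^2$ by $BY=(\lambda_j^{-\gamma/2}\ang{\hat f,e_j}_{L^2})_{j\ge1}$. Then $\norm{\hat f-f^*}_\gamma=\norm{BY-z}$ for a fixed $z\in\ell^2$. Let $G:\ell^2\to\R^n$ have entries $\lambda_j^{\gamma/2}e_j(x_i)$. Its rows lie in $\ell^2$ almost surely, because $\beta\gamma>1$. By \eqref{eq:mercer} and the interpolation property, $GB=I_n$.

Replace the first $\lfloor n/4\rfloor$ columns of $G$ by zero, and apply Lemma~\ref{lem:trim} with $r=n/12$ to the squared norms of the resulting rows. With probability at least $1-e^{-n/12}$, this gives $G=G'+G''$ with
\begin{align*}
\rank G''\le n/2,\qquad\norm{G'}_{\HS}^2\le3n\sum_{j>n/4}\lambda_j^\gamma\le Cn^{2-\beta\gamma}.
\end{align*}
If $\rank R\le n/4$, then $I_n-G'(B-R)=G''B+G'R$ has rank at most $3n/4$. Lemma~\ref{lem:rank} gives $n/4\le\norm{G'}_{\HS}\norm{B-R}_{\HS}$. Hence $V_{n/4}(B)\ge cn^{\beta\gamma}$, and Lemma~\ref{lem:noise} applies with $r=n/4$.
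\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Take $m=n$. By \eqref{eq:deloc}, $\int N_n\dd\mu\le(1+C_0)n$. The Cauchy--Schwarz inequality gives
\begin{align*}
c_0^2n\le\Big(\int\Theta_n^{1/2}\dd\mu\Big)^2\le D_{n,n}\int(1+N_n/n)\dd\mu\le(2+C_0)D_{n,n}.
\end{align*}
Now apply Theorem~\ref{thm:main} and the Borel--Cantelli lemma.

Assumption~\ref{assu:EDR} implies the first condition in \eqref{eq:deloc}. The second follows in case (a) from $\Theta_m^{1/2}\ge\Theta_m/\norm{\Theta_m}_{L^\infty}^{1/2}$, and in case (b) from $\Theta_m^{1/2}\ge m^{-1/2}\sum_{i\le m}\abs{e_i}$. Case (c) is the next lemma.
\end{proof}

\begin{lemma}
If $k$ is homogeneous with respect to $\mu_0$ and $\mu$ is not singular to $\mu_0$, then Assumption~\ref{assu:EDR} and \eqref{eq:deloc} hold for $\mu$.
\end{lemma}

\begin{proof}
Throughout, $\lambda\in(0,1]$, and $\lambda_i,e_i$ refer to $\mu$. Should the rank be finite, they are padded with zeros; Step 3 excludes this case.

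\emph{Step 1: the tail of the spectrum.} Let $P_\lambda$ be the spectral projection of $C_{\mu_0}$ for $(\lambda,\infty)$. Its rank is at most $2\int\caN_{\mu_0}(x,\lambda)\dd\mu_0(x)\le C\lambda^{-1/\beta}$. For every $x$,
\begin{align*}
\norm{(I-P_\lambda)k_x}_\caH^2\le2\lambda\,\caN_{\mu_0}(x,\lambda)\le C\lambda^{1-1/\beta}.
\end{align*}
Integrating against $\mu$ bounds $\tr\{(I-P_\lambda)C_\mu\}$. By Ky Fan's principle, this trace is at least $\sum_{i>\rank P_\lambda}\lambda_i$. Therefore, for all $m$,
\begin{align}
\label{eq:tail}
\sum_{i>m}\lambda_i\le Cm^{1-\beta},\qquad\text{and hence}\qquad\lambda_m\le Cm^{-\beta}.
\end{align}

\emph{Step 2: a lower bound on the leverage.} Let $g_x=(C_{\mu_0}+\lambda)^{-1}k_x$. Then $g_x(z)=g_z(x)$ and
\begin{align*}
g_x(x)=\norm{g_x}_{L^2(\mu_0)}^2+\lambda\norm{g_x}_\caH^2=\caN_{\mu_0}(x,\lambda)\asymp\lambda^{-1/\beta}.
\end{align*}
By Fubini's theorem,
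\begin{align*}
\int\norm{g_x}_{L^2(\mu)}^2\dd\mu_0(x)=\int\norm{g_z}_{L^2(\mu_0)}^2\dd\mu(z)\le C\lambda^{-1/\beta}.
\end{align*}
Since $\mu$ is not singular to $\mu_0$, there are $\kappa>0$ and a set $A$ with $\mu_0(A)>0$ on which $\mu\ge\kappa\mu_0$. By Markov's inequality, $\norm{g_x}_{L^2(\mu)}^2\le2C\lambda^{-1/\beta}/\mu_0(A)$ on a subset of $A$ of $\mu_0$-measure at least $\mu_0(A)/2$. On that subset, the choice $f=g_x$ in \eqref{eq:leverage} gives $\caN_\mu(x,\lambda)\ge c\lambda^{-1/\beta}$. Thus, for some $c_1\in(0,1]$,
\begin{align}
\label{eq:levlow}
\int\caN_\mu(x,\lambda)^{1/2}\dd\mu(x)\ge c_1\lambda^{-1/(2\beta)}.
\end{align}

\emph{Step 3: conclusion.} Almost everywhere,
\begin{align}
\label{eq:split}
\caN_\mu(x,\lambda)\le\Theta_m(x)+\lambda^{-1}\sum_{i>m}\lambda_ie_i(x)^2 .
\end{align}
With \eqref{eq:levlow} and Jensen's inequality, this gives $c_1^2\lambda^{-1/\beta}\le m+\lambda^{-1}\sum_{i>m}\lambda_i$. Choosing $\lambda^{-1/\beta}=2m/c_1^2$ yields $\sum_{i>m}\lambda_i\ge cm^{1-\beta}$. By \eqref{eq:tail}, the same sum is at most $Lm\lambda_m+C(Lm)^{1-\beta}$ for any positive integer $L$. A large fixed $L$ gives $\lambda_m\ge cm^{-\beta}$, so Assumption~\ref{assu:EDR} holds.

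Finally, take square roots in \eqref{eq:split} with $\lambda=(\eta m)^{-\beta}$, and use \eqref{eq:tail} and \eqref{eq:levlow}. For $m\ge1/\eta$,
\begin{align*}
\int\Theta_m^{1/2}\dd\mu\ge m^{1/2}\big(c_1\eta^{1/2}-C\eta^{\beta/2}\big).
\end{align*}
The bracket is positive for a small fixed $\eta$. The finitely many remaining $m$ affect only the constant.
\end{proof}

\subsection{Construction of the extremal kernels}

Fix $\beta>1$ and an admissible $h$ with exponent $a<\beta$. Put $H_l=\lfloor\log_2h(2^l)\rfloor$. For $l'\ge l\ge0$,
\begin{align}
\label{eq:H}
l\le H_l\le al,\qquad l'-l\le H_{l'}-H_l\le a(l'-l)+1 .
\end{align}
A \emph{cylinder of depth $q$} is a subset of the Cantor set obtained by fixing the first $q$ ternary digits. It has measure $2^{-q}$. Let $\Gamma_l$ be the cylinder of depth $H_l-l$ that contains $0$, so that $\caX=\Gamma_0\supseteq\Gamma_1\supseteq\cdots$. Let $L_j=(2j)!$ for $j\ge1$.

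We define partitions $\caP_l$ of $\caX$ into cylinders, called \emph{cells}. Start with $\caP_0=\{\caX\}$, and obtain $\caP_l$ from $\caP_{l-1}$ by two rules.
\begin{enumerate}
\item[(R1)] Split each cell contained in $\Gamma_{l-1}$ into cylinders of depth $H_l$.
\item[(R2)] If $l=L_j$, consider the cells that are disjoint from $\Gamma_{l-1}$ and have depth less than $l$. Choose one of least depth, call it $G_j$, and split it into cylinders of depth $l$. If there is no such cell, put $G_j=\emptyset$.
\end{enumerate}
The pieces of a split cell are its \emph{children}, and they are \emph{born} at level $l$. The cell $\caX$ is born at level $0$.

By induction, $\Gamma_l$ is a union of $2^l$ cells of $\caP_l$ of depth $H_l$, and no cell of $\caP_l$ is deeper than $H_l$. At level $l$, rule (R1) creates at most $2^{l+a}$ cells and rule (R2) at most $2^l$. Hence $\abs{\caP_l}\asymp2^l$. The non-empty $G_j$ are distinct cylinders, so $\mu(G_j)\to0$. Every cell is eventually split: otherwise some cell $U$ would be a candidate in (R2) for all large $j$, forcing $\mu(G_j)\ge\mu(U)$. Consequently the largest diameter of a cell of $\caP_l$ tends to zero.

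Let $\Pi_l$ be the conditional expectation with respect to $\caP_l$. Its kernel $\Pi_l(x,z)$ equals $1/\mu(U)$ if $x$ and $z$ lie in the same $U\in\caP_l$, and zero otherwise. Define
\begin{align}
\label{eq:kernel}
k(x,z)=\sum_{l\ge0}\theta_l\,\Pi_l(x,z),\qquad\theta_l=2^{-\beta l}-2^{-\beta(l+1)}.
\end{align}
The series converges uniformly, since $0\le\Pi_l(x,z)\le2^{al}$.

\begin{lemma}
\label{lem:kernel}
The kernel \eqref{eq:kernel} is H\"older continuous and strictly positive definite, with $\lambda_m\asymp m^{-\beta}$ and $\norm{N_m}_{L^\infty}\asymp h(m)$.
\end{lemma}

\begin{proof}
Suppose that $x$ and $x'$ first differ in digit $q+1$. Then $\abs{x-x'}\ge3^{-q-1}$, and the two points share a cell of $\caP_l$ for $l\le q/a$. Hence $\abs{k(x,z)-k(x',z)}\le C2^{-(\beta-a)q/a}$ for all $z$, which proves H\"older continuity. Any finite set of points is separated by some $\caP_l$. The matrix of that $\Pi_l$ is diagonal and positive, and all other terms are positive semi-definite, so $k$ is strictly positive definite.

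Put $\Pi_{-1}=0$ and $\abs{\caP_{-1}}=0$. The operator $T=\sum_l\theta_l\Pi_l$ equals $2^{-\beta l}$ on the range of $\Pi_l-\Pi_{l-1}$. Thus, for $\abs{\caP_{l-1}}<m\le\abs{\caP_l}$, we have $m\asymp2^l$, $\lambda_m=2^{-\beta l}$, and
\begin{align*}
N_m(x)=2^{\beta l}\sum_{l'\ge l}\theta_{l'}\Pi_{l'}(x,x).
\end{align*}
By \eqref{eq:H}, this is at most $C2^{H_l}$. On $\Gamma_l$ it is at least $2^{H_l}/2$. Admissibility gives $2^{H_l}\asymp h(m)$.
\end{proof}

Collecting the terms of \eqref{eq:kernel} by cells gives $k(x,z)=\sum_{U\ni x,z}r_U$, where $r_U=\mu(U)^{-1}\sum_{l:\,U\in\caP_l}\theta_l$. If $U$ is born at level $l$, put $\bar r_U=2^{-\beta l}/\mu(U)$. Then $\bar r_U/2\le r_U\le\bar r_U$, and all children of a cell have the same value of $\bar r$. There is a constant $A\ge1$ such that
\begin{align}
\label{eq:chain}
\sum_{U':\,x\in U'\subseteq U}\bar r_{U'}\le A\,\bar r_U\qquad\text{for every cell }U\text{ and every }x\in U .
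\end{align}
Indeed, let $U$ be born at level $l$, and let $U'\subsetneq U$ be born at level $l'$. If $U'$ comes from (R1), then $U$ is $\caX$ or also comes from (R1), and \eqref{eq:H} gives $\bar r_{U'}/\bar r_U\le2\cdot2^{-(\beta-a)(l'-l)}$. If $U'$ comes from (R2), then $\bar r_{U'}=2^{-(\beta-1)l'}$, while $\bar r_U\ge2^{-(\beta-1)l}$ because $U$ has depth at least $l$. The cells in the sum are born at distinct levels, so \eqref{eq:chain} follows.

\subsection{The error of the extremal kernels}

The inputs are almost surely distinct. Call a cell \emph{occupied} if it contains an input, and let $\nu_U$ be the number of occupied children of $U$. With $b=K^{-1}Y$, put
\begin{align*}
J_U=\sum_{i:\,x_i\in U}b_i,\qquad v_U=\sum_{U'\supseteq U}r_{U'}J_{U'} .
\end{align*}
Since $\hat f(x)=\sum_{U\ni x}r_UJ_U$, we have $\hat f=v_U$ on every unoccupied child of $U$. In particular, if $x$ is not an input, then $\hat f(x)=v_U$ for the smallest occupied cell $U$ containing $x$.

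\begin{lemma}
\label{lem:network}
For every cell $U$ we have $v_U=\sum_iw_iy_i$, with weights $w_i\ge0$ that depend only on $U$ and $X$ and satisfy $\sum_iw_i\le1$. If $\nu_U\ge1$, then
\begin{align*}
\max_iw_i\le2A^2/\nu_U,\qquad\sum_{i:\,x_i\in U}w_i\ge1-2A^2/\nu_U .
\end{align*}
\end{lemma}

\begin{proof}
An unoccupied cell has the same value of $v$ as its smallest occupied ancestor, so let $U$ be occupied. We use the elementary theory of electrical networks \citep[Chapter 2]{lyons}. Choose a level $l$ by which $U$ has been split and the inputs have been separated. Form a finite tree whose vertices are a ground $o$, the occupied cells born by level $l$, and the inputs. Join each cell $U'$ to its parent, or to $o$ if $U'=\caX$, by the resistance $r_{U'}$. Join $x_i$ to its cell $U_i\in\caP_l$ by the resistance $\sum_{x_i\in U'\subsetneq U_i}r_{U'}$.

Give $o$ the potential $0$, each cell $U'$ the potential $v_{U'}$, and $x_i$ the potential $\hat f(x_i)=y_i$. The currents towards $o$ along the two kinds of edges are then $J_{U'}$ and $b_i$, and they satisfy Kirchhoff's law at every cell. So the potential is harmonic at the cells. Therefore $v_U=\sum_iw_iy_i$, where $w_i$ is the probability that the network random walk from $U$ first meets $\{o,x_1,\dots,x_n\}$ at $x_i$.

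Removing $U$ cuts the tree into $\nu_U+1$ branches. The walk ends in a branch with probability proportional to the effective conductance from $U$ to the boundary points of that branch. Let $\bar r$ be the common value for the children of $U$. By \eqref{eq:chain}, each child branch has effective resistance between $\bar r/2$ and $A\bar r$. The remaining branch has effective resistance at least $r_U\ge\bar r/(2A)$. Hence each branch has probability at most $2A^2/\nu_U$, which proves both inequalities.
\end{proof}

\begin{lemma}
\label{lem:cell}
Suppose $\abs{f^*}\le F$. Let $U$ be a cell whose children have measure $q$, and let $\osc_Uf^*=\sup_Uf^*-\inf_Uf^*$. Then
\begin{align*}
\E\int_U(\hat f-f^*)^2\dd\mu\le2\mu(U)(\osc_Uf^*)^2+C(\bar\sigma^2+F^2)\min\Big\{\mu(U),\ nq\,\mu(U)+\frac1n\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $x\in U$. By Lemma~\ref{lem:network}, the mean square error at $x$ given $X$ is almost surely at most $\bar\sigma^2+4F^2$. This gives the first term of the minimum, so we may assume $nq\le1$.

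Each child is occupied with probability $1-(1-q)^n\ge nq/2$, so $\E\nu_U\ge n\mu(U)/2$. These events are pairwise negatively correlated, since $(1-2q)^n\le(1-q)^{2n}$. Hence $\var\nu_U\le\E\nu_U$. By Chebyshev's inequality, outside an event of probability $nq+8/\{n\mu(U)\}$, the child containing $x$ is unoccupied and $\nu_U\ge n\mu(U)/4$. In that case $\hat f(x)=v_U$. With $\eta=\min\{1,8A^2/(n\mu(U))\}$, Lemma~\ref{lem:network} bounds the conditional variance by $\bar\sigma^2\eta$ and the absolute conditional bias by $\osc_Uf^*+2F\eta$. Take expectations and integrate over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In view of Lemma~\ref{lem:kernel}, only (i) and (ii) remain.

(i) Let $l=(2j+1)!$, $m=2^l$ and $n=n_j=2^{H_l}$. Since $h(m/2)\le h(m)/2\le n\le h(m)$, we have $m/2\le h^{-1}(n)\le m$. After level $l$, rule (R2) is first used at level $L=L_{j+1}=(2j+2)l$. As $n\le2^{al}$, the number $2^{-L}$ is smaller than any fixed power of $n$ when $j$ is large.

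Sum Lemma~\ref{lem:cell} over $\caP_l$. The cells in $\Gamma_l$ have total measure $m/n$, and the children of all other cells have measure at most $2^{-L}$. For large $j$,
\begin{align}
\label{eq:L2up}
\E\norm{\hat f}_{L^2}^2\le C\bar\sigma^2\Big(\frac mn+n2^{-L}+\frac{\abs{\caP_l}}n\Big)\le C\bar\sigma^2\,\frac mn .
\end{align}
For $0<\gamma<1/\beta$,
\begin{align*}
\norm{\hat f}_\gamma^2\le m^{\beta\gamma}\norm{\hat f}_{L^2}^2+\sum_{l'>l}2^{\beta\gamma l'}\norm{(\Pi_{l'}-\Pi_{l'-1})\hat f}_{L^2}^2 .
\end{align*}
The function $(\Pi_{l'}-\Pi_{l'-1})\hat f$ is supported on the cells split at level $l'$. On such a cell $U$, its squared norm is at most $\int_U(\hat f-v_U)^2\dd\mu$. This integrand vanishes on unoccupied children, and by Lemma~\ref{lem:network} its conditional mean is at most $4\bar\sigma^2$ elsewhere. A child $U'$ is occupied with probability at most $n\mu(U')$. Thus
\begin{align*}
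\E\norm{(\Pi_{l'}-\Pi_{l'-1})\hat f}_{L^2}^2\le4\bar\sigma^2n\sum_{U'\text{ born at level }l'}\mu(U')^2 .
\end{align*}
By \eqref{eq:H}, rule (R1) contributes at most $2^{l'+a-2H_{l'}}\le2^{a-l'}m^2/n^2$ to the last sum. Rule (R2) contributes at most $2^{-l'}$, and only if $l'\ge L$. Since $\beta\gamma<1$, summing over $l'$ and using \eqref{eq:L2up} gives
\begin{align*}
\E\norm{\hat f}_\gamma^2\le C\bar\sigma^2\Big(\frac{m^{1+\beta\gamma}}n+n2^{-(1-\beta\gamma)L}\Big).
\end{align*}
The last term in the bracket is at most $1/n$ for large $j$.

(ii) Given $n$, let $l=\lfloor(\log_2n)/(2a)\rfloor$, and let $j$ be the least index with $L_j>l$. Both tend to infinity with $n$. We have $\abs{\caP_l}\le Cn^{1/2}$, and $L_{j+1}\ge(2j+2)(l+1)\ge2\log_2n$ for large $n$. A cell of $\caP_l$ that is outside $\Gamma_l$ and differs from $G_j$ therefore has children of measure at most $n^{-2}$. With $F=\sup\abs{f^*}$, Lemma~\ref{lem:cell} gives
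\begin{align*}
\E\norm{\hat f-f^*}_{L^2}^2\le2\max_{U\in\caP_l}(\osc_Uf^*)^2+C(\bar\sigma^2+F^2)\big\{\mu(\Gamma_l)+\mu(G_j)+n^{-1/2}\big\}.
\end{align*}
The oscillations tend to zero by uniform continuity. Moreover $\mu(G_j)\to0$ and $\mu(\Gamma_l)\le2^{l+1}/h(2^l)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noimprove}]
Fix $a\in(1,\beta)$. For $u\ge0$, let
\begin{align*}
\psi_0(u)=\inf_{\eta>0}\Big\{\eta u+\sup_n(\ep_n-\eta/a)_+\ln n\Big\},\qquad
\psi(u)=\min\{(a-1)u,\ \psi_0(u)+\sqrt u\}.
\end{align*}
Both functions are concave, non-decreasing and $o(u)$, and $\psi_0(a^{-1}\ln n)\ge\ep_n\ln n$. Hence $h(t)=t\,e^{\psi(\ln t)}$ is admissible and $h(t)=t^{1+o(1)}$. By \eqref{eq:profile}, the kernel of Theorem~\ref{thm:sharp} has $\alpha_0=1/\beta$. Since $h(t)/t\to\infty$, part (ii) of that theorem gives consistency. With $u=\ln h^{-1}(n)\ge a^{-1}\ln n$, for large $n$ we have
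\begin{align*}
h^{-1}(n)/n=e^{-\psi(u)}\le n^{-\ep_n}e^{-\sqrt u},
\end{align*}
so part (i) gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
The $e_j(x_i)$ are independent signs. Thus $N_m\le Cm$, and the vectors $(e_j(x_i))_{i\le n}$, $j\ge1$, almost surely span $\R^n$, so $K$ is invertible. We may take $n$ large. By \citep[Theorem 4.6.1]{vershynin}, an $N\times q$ matrix of independent signs has all singular values within $C(\sqrt q+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$.

Let $\Psi_q=(e_j(x_i))_{i\le n,\,j\le q}$, fix a large integer $L$, and put $m=\lfloor n/L\rfloor$. Apply the cited bound, with $t^2$ equal to the number of columns, to $\Psi_{Ln}^\T$, to $\Psi_m$, and to the blocks of columns with indices in $(2^jm,2^{j+1}m]$, $j\ge0$. With probability at least $1-Ce^{-cn}$,
\begin{gather*}
K\succeq(Ln)^{-\beta}\Psi_{Ln}\Psi_{Ln}^\T\succeq cn^{1-\beta}I,\qquad\Psi_m^\T\Psi_m\succeq\frac n4I,\\
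\norm{K_>}\le C\sum_{j\ge0}(2^jm)^{-\beta}(n+2^jm)\le Cn^{1-\beta}.
\end{gather*}
Then $\norm{\hat f}_1^2=Y^\T K^{-1}Y\le Cn^{\beta-1}\norm{Y}^2$. Write $\hat f=f_1+f_2$, where $f_1$ is the projection onto the first $m$ eigenfunctions. We have
\begin{align*}
\norm{f_2}_0^2\le\lambda_m\norm{\hat f}_1^2\le C\norm{Y}^2/n,\qquad
\sum_if_2(x_i)^2\le\norm{K_>}\,\norm{\hat f}_1^2\le C\norm{Y}^2 .
\end{align*}
Hence $\norm{f_1}_0^2\le4n^{-1}\sum_i\{y_i-f_2(x_i)\}^2\le C\norm{Y}^2/n$. H\"older's inequality $\norm{\hat f}_\gamma\le\norm{\hat f}_0^{1-\gamma}\norm{\hat f}_1^\gamma$ finishes the proof.
\end{proof}

\section{Auxiliary results}

\begin{lemma}
\label{lem:rank}
If a matrix $G$ satisfies $G=G_1G_2+R$ with $\rank R\le q$, then
\begin{align*}
\sum_i\min\{1,s_i(G)\}\le q+\norm{G_1}_{\HS}\norm{G_2}_{\HS}.
\end{align*}
\end{lemma}

\begin{proof}
The first $\rank R$ terms contribute at most $q$. For the others, use $s_{i+\rank R}(G)\le s_i(G_1G_2)$ and $\sum_is_i(G_1G_2)\le\norm{G_1}_{\HS}\norm{G_2}_{\HS}$.
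\end{proof}

\begin{lemma}
\label{lem:trim}
Let $\xi_1,\dots,\xi_n\ge0$ be i.i.d.\ with mean $s\in(0,\infty)$, and let $r>0$. With probability at least $1-e^{-r}$, one can remove at most $3r$ of them so that the others sum to at most $3ns$.
\end{lemma}

\begin{proof}
Let $\zeta_i=\min\{1,r\xi_i/(ns)\}$. Since $e^u\le1+2u$ on $[0,1]$, we have $\E\exp(\sum_i\zeta_i)\le e^{2r}$. Hence $\sum_i\zeta_i\le3r$ with probability at least $1-e^{-r}$. On this event, remove the indices with $\zeta_i=1$.
\end{proof}

The last lemma adapts the small-ball argument of \citet{rv}. We use their Theorem 1.1, the Hanson--Wright inequality, in the following form: if $\epsilon$ is a vector of independent signs and $0\preceq H\preceq I$, then
\begin{align}
\label{eq:HW}
\bbP\big(\epsilon^\T H\epsilon\le\tfrac12\tr H\big)\le2e^{-c\tr H}
\end{align}
with an absolute constant $c>0$.

\begin{lemma}
\label{lem:noise}
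Condition on $X$. Let $B$ be a linear map from $\R^n$ to a Hilbert space, determined by $X$, with $V_r(B)\ge v>0$. Let $z$ be a fixed vector. Under Assumption~\ref{assu:var}, $\E(\norm{BY-z}^2\mid X)\ge\sigma^2v$. Under Assumption~\ref{assu:spread},
\begin{align*}
\bbP\big(\norm{BY-z}^2\le p\sigma^2v/16\mid X\big)\le2e^{-cpr}
\end{align*}
with an absolute constant $c>0$.
\end{lemma}

\begin{proof}
Given $X$ the labels are independent, so $\E(\norm{BY-z}^2\mid X)\ge\sigma^2\norm{B}_{\HS}^2\ge\sigma^2v$. This is the first claim.

For the second, let $t=v/r$ and define $H=\min\{B^*B/t,I\}$ by functional calculus. We claim that $\tr H\ge r$. This is clear if more than $r$ singular values satisfy $s_i(B)^2\ge t$. Otherwise the remaining squared singular values sum to at least $V_r(B)\ge tr$, and the claim follows again.

Let $Y'$ be a conditionally independent copy of $Y$. Then
\begin{align}
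\label{eq:sym}
\bbP\big(\norm{BY-z}^2\le p\sigma^2v/16\mid X\big)^2\le\bbP\big(\norm{B(Y-Y')}^2\le p\sigma^2v/4\mid X\big).
\end{align}
The vector $Y-Y'$ has the same law as $\Xi\epsilon$, where $\Xi=\diag(\abs{y_i-y_i'})$ and $\epsilon$ is an independent vector of signs. With $H'=\min\{\Xi H\Xi/\sigma^2,I\}$,
\begin{align*}
\norm{B\Xi\epsilon}^2\ge t\,\epsilon^\T\Xi H\Xi\epsilon\ge t\sigma^2\,\epsilon^\T H'\epsilon .
\end{align*}
Let $J=\diag(\mathbf 1\{\abs{y_i-y_i'}\ge\sigma\})$. The matrix $\Xi H\Xi/\sigma^2$ has the same eigenvalues as $H^{1/2}\Xi^2H^{1/2}/\sigma^2$. The latter dominates $H^{1/2}JH^{1/2}$, whose eigenvalues lie in $[0,1]$. Therefore $\tr H'\ge\sum_iH_{ii}J_{ii}$. This is a sum of independent variables in $[0,1]$ with total mean at least $pr$. By Chernoff's bound, it is at least $pr/2$ outside an event of probability $e^{-pr/8}$.

Now apply \eqref{eq:HW} to $H'$, given $\Xi$. Outside an event of probability $e^{-pr/8}+2e^{-cpr/2}$, we get $\norm{B\Xi\epsilon}^2>t\sigma^2pr/4=p\sigma^2v/4$. Taking square roots in \eqref{eq:sym} proves the lemma.
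\end{proof}

\end{document}
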